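# Only Norms Equivalent to a Euclidean Norm Admit Dimension-Free Normal Approximation over All Balls

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Under a factor model, the $L^2$-norm two-sample statistic can be calibrated as if the data were normal, however large the dimension. We ask which other norms allow this. For an arbitrary norm, consider the worst error of the normal approximation over all loading matrices and all balls, when the factors follow one fixed mixture of two normal laws. We prove that if this error is at most $1-\eta$ at total sample size $n$, then the norm is within a factor $\exp\{Cn^{2/3}(\log n+1/\eta)\}$ of a Euclidean norm, whatever the dimension. Hence a normed space can be equivalently renormed to admit such a dimension-free approximation if and only if it is isomorphic to an inner product space. Under the null hypothesis alone, we obtain the same bound with an extra squared logarithm of the dimension. That factor is not needed for sequence norms invariant under permutations and sign changes. Unless such a norm is equivalent to the $L^2$-norm, its normal-theory test has size arbitrarily close to 0 or to 1 for some loading matrix, at every sample size.

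**KEYWORDS:** Banach–Mazur distance; Factor model; High-dimensional data; $L^2$-norm based test; Normal reference; Type and cotype.

## 1. Introduction

Many tests for the equality of two high-dimensional means reject when some norm of the difference of the sample means is large. Bai and Saranadasa (1996) and Chen and Qin (2010) use the $L^2$-norm. The maximum norm suits sparse differences (Cai, Liu, and Xia 2014), and other $L^q$-norms lie between the two (Giessing and Fan 2020). The norm is usually chosen for its power. We study how the choice affects calibration.

Suppose we have two independent samples

$$\mathbf y_{i1},\dots,\mathbf y_{in_i}\ \text{iid in }\mathbb R^p,\qquad \mathrm E(\mathbf y_{i1})=\boldsymbol\mu_i,\quad \mathrm{cov}(\mathbf y_{i1})=\Sigma,\quad i=1,2,$$

and wish to test $H_0:\boldsymbol\mu_1=\boldsymbol\mu_2$. Put $n=n_1+n_2$ and

$$\mathbf w=(n_1n_2/n)^{1/2}(\bar{\mathbf y}_1-\bar{\mathbf y}_2),\qquad \boldsymbol\mu=\mathrm E(\mathbf w).$$

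Throughout, $|\cdot|$ is the $L^2$-norm and $\|\cdot\|$ is an arbitrary norm.

Zhang, Guo, Zhou, and Cheng (2020) calibrate $|\mathbf w|^2$ in two steps. They replace its null law by the law it has for normal data, and then fit a scaled $\chi^2$ distribution. Notably, their first step needs no relation between $p$ and $n$. This suggests a question: *is that a privilege of the $L^2$-norm, or do other norms share it?*

Earlier work treats particular norms. For the Euclidean norm, approximations for arbitrary covariances follow from the methods of Wang and Xu (2022) and Huang et al. (2023); see Wang (2026) and Zhilova (2026) for recent developments. For the maximum norm, Chernozhukov, Chetverikov, and Kato (2017) allow $\log p$ to grow like a power of $n$, and Das and Lahiri (2021) show that such a restriction is needed. Rhee and Talagrand (1984) construct an equivalent norm on Hilbert space with arbitrarily slow convergence. The classical result for general norms concerns one fixed distribution at a time: the central limit theorem holds for all square integrable laws exactly in spaces of type 2 (Hoffmann-Jørgensen and Pisier 1976). That class includes $L^q$ for every $2\le q<\infty$. We know of no earlier result that derives Euclidean structure from a uniform approximation.

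This article makes two contributions. First, we show that an approximation over all balls with any error less than one, at a single sample size, bounds the distance of the norm from a Euclidean norm independently of $p$. This gives a characterization of Hilbert space up to isomorphism. Second, we obtain similar conclusions from control of the size alone, for any critical value determined by the covariance.

The proof exploits the fact that a normal scale mixture is again normal once its variances are given. The approximation can therefore be applied repeatedly. Repetition concentrates the variance on a few factors, and the main work is to make the accumulated errors summable.

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. Proofs are in the Appendix.

## 2. Main Results

We use the following assumptions.

**Assumption 1.** $\mathbf y_{ij}=\boldsymbol\mu_i+\Gamma\mathbf z_{ij}$, where $\Gamma$ is $p\times m$, $m$ is arbitrary, and the $\mathbf z_{ij}$ are iid with mean $\mathbf 0$ and covariance $\mathbf I_m$.

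**Assumption 2.** There is $\kappa\ge2$ such that $\mathrm{var}(\mathbf z_{11}^\top H\mathbf z_{11})\le\kappa\,\mathrm{tr}(H^2)$ for every symmetric $H$.

**Assumption 3.** The entries of $\mathbf z_{11}$ are iid with law $\frac12\mathcal N(0,1-\epsilon)+\frac12\mathcal N(0,1+\epsilon)$, for a fixed $\epsilon\in(0,1/2]$.

The moment condition of Zhang et al. (2020) implies Assumption 2. Assumption 3 is a special case of their condition, with light tails and excess kurtosis $3\epsilon^2$. We use the broad assumption for the positive result and the narrow one for the negative results.

Under Assumption 1 we have $\mathbf w=\boldsymbol\mu+\Gamma\boldsymbol\xi$, where $\boldsymbol\xi$ is a normalized signed sum of the factors. Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_m)$. The worst error of the normal approximation is

$$\mathcal E=\sup_{m,\Gamma,\boldsymbol\mu,t}\big|\Pr(\|\boldsymbol\mu+\Gamma\boldsymbol\xi\|\le t)-\Pr(\|\boldsymbol\mu+\Gamma\mathbf g\|\le t)\big|.$$

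The supremum over $\boldsymbol\mu$ covers the null hypothesis and all alternatives, or equivalently all balls. The Banach–Mazur distance of the norm from Euclidean space is

$$D=\inf\{c:\ |B\mathbf x|\le\|\mathbf x\|\le c|B\mathbf x|\ \text{for all }\mathbf x\in\mathbb R^p,\text{ for some matrix }B\}.$$

Put $n_*=\min(n_1,n_2)$. Unless stated otherwise, $C$ denotes a constant that depends only on $\epsilon$ and may change from line to line.

### 2.1. Approximation over All Balls

The positive result is known in essence (Wang and Xu 2022; Huang et al. 2023). We include a short proof of the form we need.

**Theorem 1.** Under Assumptions 1 and 2, if $\|\mathbf x\|=\max_{l\le L}|B_l\mathbf x|$ for matrices $B_1,\dots,B_L$, then $\mathcal E\le C_{\kappa,L}\,n_*^{-1/14}$.

Our main result is a converse.

**Theorem 2.** Under Assumptions 1 and 3, let $n_1,n_2,p\ge1$ and let $\|\cdot\|$ be any norm on $\mathbb R^p$. If $\mathcal E\le1-\eta$ for some $\eta\in(0,1)$, then

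$$\log D\le C\Lambda,\qquad\text{where }\Lambda=n^{2/3}(\log n+1/\eta). \tag{1}$$

In particular, $\mathcal E\to1$ along any sequence of norms and sample sizes with $\log D/(n^{2/3}\log n)\to\infty$. For a normed space of any dimension, define $\mathcal E$ as the supremum over its finite-dimensional subspaces.

**Corollary 1.** Under Assumptions 1 and 3, the following are equivalent for a real normed space.

(a) It has an equivalent norm given by an inner product.

(b) It has an equivalent norm with $\mathcal E\to0$ as $n_*\to\infty$.

(c) It has an equivalent norm with $\mathcal E<1$ for a single pair $(n_1,n_2)$.

**Remark 1.** Equivalence cannot be replaced by equality, since Theorem 1 with $L=2$ covers non-Euclidean norms. Nor does every equivalent norm work; see Example 2.

**Remark 2.** A power of $n$ is needed in (1). The maximum norm has $D=\sqrt p$, and its balls are rectangles. For $n_1\asymp n_2$, Proposition 2.1 of Chernozhukov et al. (2017), applied after standardizing the coordinates, gives $\mathcal E\le C'\{\log^7(pn)/n\}^{1/6}$. So the best exponent in (1) lies between $1/7$ and $2/3$.

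### 2.2. Size of a Norm-Based Test

One might be content with approximating the null law at one point. Fix $n_1,n_2$ and $\eta\in(0,1/2)$. Call a norm on $\mathbb R^p$ *$\eta$-calibrated* if for each $\Gamma\ne0$ there is a number $c(\Gamma)$ such that, under $H_0$,

$$\eta\le\Pr\{\|\mathbf w\|>c(\Gamma)\}\le1-\eta$$

both for normal factors and under Assumption 3. The critical value may be any function of the true $\Gamma$, such as an exact normal-theory quantile or a moment-matched approximation to it.

A norm on finitely supported sequences is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We normalize it by $\|\mathbf e_1\|=1$.

**Theorem 3.** Suppose Assumption 1 holds, and let $\Lambda$ be as in (1).

(a) Every $\eta$-calibrated norm on $\mathbb R^p$ satisfies $D\le e^{C\Lambda}\log^2(2p)$.

(b) If the restriction of a symmetric norm to $\mathbb R^p$ is $\eta$-calibrated for every $p$, then $e^{-C\Lambda}|\mathbf x|\le\|\mathbf x\|\le e^{C\Lambda}|\mathbf x|$ for all $\mathbf x$.

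**Corollary 2.** Suppose Assumptions 1 and 3 hold, and let $\|\cdot\|$ be a symmetric norm not equivalent to the $L^2$-norm. Fix any $n_1,n_2$ and $\alpha\in(0,1)$. Reject $H_0$ when $\|\mathbf w\|$ exceeds the upper $\alpha$ quantile of $\|\Gamma\mathbf g\|$. Then, as $p$ and $\Gamma\ne0$ vary, the size has infimum 0 or supremum 1.

**Remark 3.** Zhang et al. (2020) take $\Gamma$ square. For sequence norms this changes nothing, since $\Gamma$ can be padded with zero rows or columns.

## 3. Examples

**Example 1.** Corollary 2 applies to every $L^q$-norm with $q\ne2$. It also applies to the scan norm

$$\|\mathbf x\|=\max_{I\neq\emptyset}\ (\#I)^{-1/2}\sum_{i\in I}|x_i|,$$

although this norm agrees with $|\mathbf x|$ on vectors whose nonzero entries are equal. Indeed, the vector $(i^{-1/2})_{i\le p}$ has scan norm at most 2, while its $L^2$-norm is unbounded. For matrix-valued data, restrict a unitarily invariant norm to diagonal matrices. Theorem 3(b) then shows that it can be $\eta$-calibrated in all dimensions only if it is equivalent to the Frobenius norm.

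**Example 2.** Let $\|\mathbf x\|=|\mathbf x|+\theta\max_i|x_i|$ with $\theta>0$, so that $D\le1+\theta$. Take $\Gamma=\mathbf I_p$ under Assumption 3. Both $\mathrm E|\boldsymbol\xi|$ and $\mathrm E|\mathbf g|$ equal $\sqrt p+O(1)$. A positive fraction of the $\xi_i$ have conditional variance at least $1+\lambda$, for some $\lambda>0$. Hence

$$\mathrm E\|\boldsymbol\xi\|-\mathrm E\|\mathbf g\|\ge\theta\{\sqrt{1+\lambda}-1+o(1)\}\sqrt{2\log p}\to\infty .$$

By Lemma 1 below, $\mathcal E\to1$ as $p\to\infty$ for every fixed sample size. Adding any fixed multiple of the maximum norm thus destroys the approximation.

## 4. Concluding Remarks

Up to equivalence, a normal approximation over all balls with no condition on the dimension or the loadings is available only for Euclidean norms. Among symmetric norms, the same is true of control of the size. The results concern calibration through the covariance. They do not apply to permutation tests, which are exact for every norm when the two samples are exchangeable.

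Three questions remain open. We have not determined the best exponent in (1). We do not know whether the factor $\log^2(2p)$ in Theorem 3(a) can be removed; the non-Hilbertian weak Hilbert spaces of Pisier (1988) are natural candidates for a counterexample. Finally, our proof uses the normal mixture in Assumption 3, and we have not shown that every nonnormal factor law would serve.

## Appendix. Technical Proofs

Index all observations by $j=1,\dots,n$ and write $\boldsymbol\xi=\sum_ja_j\mathbf z_j$. Then $\sum_ja_j^2=1$ and $a_j^2\le1/n_*$. In the smaller sample, $a_j^2\ge1/(2n_*)$.

**Proof of Theorem 1.** Fix $l$. Put $H=\Gamma^\top B_l^\top B_l\Gamma$, $\mathbf b=\Gamma^\top B_l^\top B_l\boldsymbol\mu$ and $s_l^2=4|\mathbf b|^2+2\,\mathrm{tr}(H^2)$. If $H=0$, the $l$th seminorm is nonrandom and can be ignored. Otherwise $Q_l=|B_l\mathbf w|^2$ equals its mean plus $U_l+R_l$, where

$$U_l=2\sum_ja_j\mathbf b^\top\mathbf z_j+\sum_{j\ne k}a_ja_k\mathbf z_j^\top H\mathbf z_k,\qquad R_l=\sum_ja_j^2\{\mathbf z_j^\top H\mathbf z_j-\mathrm{tr}(H)\}.$$

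We have $\mathrm ER_l^2\le\kappa s_l^2/n_*$. The variable $U_l$ is affine in $\mathbf z_j$, with coefficient $2a_j(\mathbf b+H\sum_{k\ne j}a_k\mathbf z_k)$. By Assumption 2, the fourth moment of the length of this coefficient is at most $C_\kappa a_j^4s_l^4$, and $\mathrm E(\mathbf u^\top\mathbf z_j)^4\le(1+\kappa)|\mathbf u|^4$. These bounds persist when some of the $\mathbf z_k$ are replaced by standard normal vectors.

Smooth each indicator of $\{Q_l\le t^2\}$ over a width $\delta s_l$, with $\delta\le1$, and take the product over $l$. Dropping the $R_l$ costs $O(n_*^{-1/2}\delta^{-1})$. Replace the $\mathbf z_j$ by normal vectors one at a time. The Taylor terms of orders one and two agree, so this costs $O(\delta^{-3}\sum_j|a_j|^3)=O(n_*^{-1/2}\delta^{-3})$.

For normal data $Q_l$ has variance $s_l^2$. By Carbery and Wright (2001), it therefore falls in any interval of length $\delta s_l$ with probability $O(\delta^{1/2})$. Take $\delta=n_*^{-1/7}$. □

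From now on Assumption 3 holds. Then $\xi_i=W_i^{1/2}g_i$, where the $W_i$ are independent of $\mathbf g$ and are iid copies of

$$W=1+\epsilon\sum_ja_j^2\varepsilon_j\in[1/2,3/2],$$

with independent random signs $\varepsilon_j$. Put $\rho=\mathrm EW^{1/2}$ and $h=1/(1-\rho)$. Since $1-\rho=\mathrm E(W^{1/2}-1)^2/2$ and $\mathrm{var}(W)\ge\epsilon^2/n$,

$$\rho\ge0.95,\qquad h\,\mathrm{var}(W)\le10,\qquad h\le10n/\epsilon^2. \tag{A.1}$$

Identify $\Gamma$ with its family of columns $x=(x_1,\dots,x_m)$, and define

$$\ell(x)=\mathrm E\|\Gamma\mathbf g\|,\qquad \sigma(x)=\max_{|\mathbf u|=1}\|\Gamma\mathbf u\|.$$

Both are nondecreasing functions of $\Gamma\Gamma^\top$. In particular, deleting or shrinking vectors does not increase them. We use freely the elementary bounds

$$\max_i\|x_i\|\le\sigma\le\min\Big\{\big(\textstyle\sum_i\|x_i\|^2\big)^{1/2},\ (\pi/2)^{1/2}\ell\Big\},\qquad \mathrm E\max_i|g_i|\,\|x_i\|\le\ell\le\sum_i\|x_i\|.$$

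For a set $J$ of indices, let $x^J$ be the random family in which $x_i$ is multiplied by $W_i^{1/2}$ for $i\in J$. Put $A=4/\sqrt\eta$.

**Lemma 1.** If $\mathcal E\le1-\eta$, then for all $\boldsymbol\mu$ and $\Gamma$,

$$\big|\mathrm E\|\boldsymbol\mu+\Gamma\boldsymbol\xi\|-\mathrm E\|\boldsymbol\mu+\Gamma\mathbf g\|\big|\le A\sigma(\Gamma). \tag{A.2}$$

If $\mathcal E\le1-\eta$, or if the norm is $\eta$-calibrated, then for all $x$ and $J$,

$$|\mathrm E\,\ell(x^J)-\ell(x)|\le A\sigma(x). \tag{A.3}$$

*Proof.* The Gaussian Poincaré inequality gives $\mathrm{var}\|\boldsymbol\mu+\Gamma\mathbf g\|\le\sigma^2$. It also bounds the conditional variance of $\|\boldsymbol\mu+\Gamma\boldsymbol\xi\|$ given the $W_i$ by $3\sigma^2/2$. The conditional mean is a convex $\sigma$-Lipschitz function of the $W_i^{1/2}$, which lie in an interval of length less than one. Its variance is therefore at most $\sigma^2$ (Boucheron, Lugosi, and Massart 2013, Theorem 3.17). Hence $\mathrm{var}\|\boldsymbol\mu+\Gamma\boldsymbol\xi\|\le3\sigma^2$.

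If the two means differ by $\delta$, Chebyshev's inequality at their midpoint gives $\mathcal E\ge1-16\sigma^2/\delta^2$. This proves (A.2). For an $\eta$-calibrated norm, Chebyshev's inequality places $c(\Gamma)$ within $\sigma/\sqrt\eta$ of one mean and within $\sqrt3\sigma/\sqrt\eta$ of the other. So (A.2) holds for $\boldsymbol\mu=\mathbf 0$.

To deduce (A.3), replace each $x_i$ with $i\notin J$ by $k$ copies of $x_i/\sqrt k$. This preserves $\ell$ and $\sigma$. It replaces $W_i$ by an average of $k$ copies of $W$, which tends to 1 as $k\to\infty$. □

Call a family *flat* if it consists of unit vectors and has $\sigma\le\sqrt2$. Subfamilies of flat families are flat.

**Lemma 2.** Assume (A.3) and let $M\ge1$. A flat family of $k$ vectors has $\ell\ge M$ whenever $\log k\ge Cn^{2/3}(A^2+\log M)$.

*Proof.* Put $\lambda=\epsilon n_*^{-1/3}/2\le1/4$ and $\beta=\Pr(W\ge1+\lambda)$. The event $W\ge1+\lambda$ occurs if the signs of the smaller sample sum to at least $n_*^{2/3}$ and the other signs have a nonnegative sum. By Stirling's formula, $\beta\ge\exp(-Cn_*^{1/3})$.

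Let $\gamma(j)$ be the minimum of $\ell$ over subfamilies of size $j$. It is nondecreasing, and $\gamma(j)\ge\mathrm E\max_{i\le j}|g_i|\ge C^{-1}\sqrt{\log j}$. Choose $j_0\ge20/\lambda$ with $\gamma(j_0)\ge9A/\lambda$ and $\log j_0\le CA^2n^{2/3}$. Put $j_i=j_0\lceil2/\beta\rceil^i$.

Apply (A.3) to a subfamily of size $j_{i+1}$, reweighting all its members. By Chebyshev's inequality, at least $j_i$ of the weights are at least $1+\lambda$, except with probability at most $4/(\beta j_{i+1})\le\lambda/10$. By induction on $i$,

$$\gamma(j_{i+1})\ge\sqrt{1+\lambda}\,(1-\lambda/10)\gamma(j_i)-\sqrt2A\ge(1+\lambda/3)\gamma(j_i)-\sqrt2A\ge(1+\lambda/6)\gamma(j_i).$$

Thus $\gamma(j_i)\ge M$ for $i=\lceil12\lambda^{-1}\log M\rceil$. For this $i$ we have $\log j_i\le Cn^{2/3}(A^2+\log M)$. □

We next construct the repeated reweighting. Iterated random thinning with summable errors is a familiar device in Banach space theory (Talagrand 1990). Here each step is supplied by the assumed approximation.

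Let $x^0$ consist of $m$ vectors with $\sum_i\|x^0_i\|^2=1$, and let $K\ge10$. Let $T\ge0$ be the least integer with $\rho^T\sqrt m\le\sqrt K/2$, and put $K_t=K\rho^{t-T}$. For $0<\theta\le1$,

$$\sum_{t<T}K_t^{-\theta}\le hK^{-\theta}/\theta. \tag{A.4}$$

Given $x^t$, write $w_i^t=\|x_i^t\|^2$. *Freeze* the indices with $w_i^t>1/K_t$. Optionally, also freeze a set of at most $K_t$ further indices determined by $x^t$. Let $J_t$ be the remaining indices, and set $x^{t+1}=(x^t)^{J_t}$ with fresh weights.

**Lemma 3.** This process has the following properties.

(a) $\mathrm E\sum_iw_i^t=1$ for all $t$, and $\mathrm E\sum_i\|x_i^T\|\le5\sqrt K$.

(b) With probability at least $1/32$, the indices with $\|x_i^T\|\ge1/(10\sqrt K)$ have total weight $\sum w_i^T\ge1/4$.

(c) If all $w_i^0=1/m$ and $m\ge2K$, then $w_i^t\le2/K_t$ for all $i$ and $t$.

*Proof.* Put $S_t=\sum_iw_i^t$ and $L_t=\sum_i\|x_i^t\|$. The sequence $S_t$ is a martingale. Frozen indices contribute at most $\sqrt{K_t}S_t+\sqrt{K_tS_t}$ to $L_t$. Hence

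$$\mathrm EL_{t+1}\le\rho\,\mathrm EL_t+2(1-\rho)\sqrt{K_t}.$$

Since $L_0\le\sqrt m$, summation gives $\mathrm EL_T\le\sqrt K/2+2(1+\rho^{-1/2})\sqrt K\le5\sqrt K$. This proves (a).

The conditional variance of $S_{t+1}$ is at most $\mathrm{var}(W)S_t/K_t$. By (A.1) and (A.4), $\mathrm ES_T^2\le2$. The total weight $S'$ in (b) satisfies $S_T-L_T/(10\sqrt K)\le S'\le S_T$. Therefore

$$1/2\le\mathrm ES'\le1/4+\{2\Pr(S'\ge1/4)\}^{1/2},$$

which proves (b).

In case (c), the minimality of $T$ gives $K_0\le2\sqrt{Km}/\rho\le2m$, so the claim holds at $t=0$. A weight that changes at step $t$ becomes at most $3/(2K_t)$, and $K_t$ is decreasing. □

Given $\Gamma$, choose an orthonormal basis $\mathbf u_1,\dots,\mathbf u_m$ greedily: $\mathbf u_r$ maximizes $\|\Gamma\mathbf u\|$ among unit vectors orthogonal to its predecessors. Put $\sigma_r=\|\Gamma\mathbf u_r\|$. These numbers are nonincreasing. They vanish for $r>p$, because $\mathbf u_r$ is orthogonal to $\ker\Gamma$ as long as $\sigma_r>0$. The next bound is a form of weak cotype 2 (Milman and Pisier 1986).

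**Lemma 4.** Assume (A.3). There is $B$ with $1\le B\le e^{C\Lambda}$ such that $\sqrt r\,\sigma_r\le B\,\ell(\Gamma)$ for all $\Gamma$ and $r$.

*Proof.* Let $M=320(4Ah+1)$. By Lemma 2 and (A.1), there is $K$ with $10\le K\le e^{C\Lambda}$ such that every flat family of at least $K/8$ vectors has $\ell\ge M$. We claim that every flat family $y$ of $k$ vectors satisfies

$$\ell(y)\ge\tfrac12\sqrt{k/K}. \tag{A.5}$$

If $k<2K$, this follows from $\ell(y)\ge\sqrt{2/\pi}$. Otherwise run the process from $x^0=y/\sqrt k$, with no optional freezing. By Lemma 3(c), $\sigma(x^t)\le2/\sqrt{K_t}$. Hence (A.3) and (A.4) give

$$\ell(x^0)\ge\mathrm E\,\ell(x^T)-4Ah/\sqrt K.$$

On the event in Lemma 3(b), at least $K/8$ vectors have norm at least $1/(10\sqrt K)$, since each weight is at most $2/K$. They are multiples of members of $y$, so $\ell(x^T)\ge M/(10\sqrt K)$ on that event. Thus $\ell(x^0)\ge1/\sqrt K$, which proves (A.5).

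Now take $\Gamma\ne0$, and let $r$ maximize $\sqrt r\,\sigma_r$. Then $\sigma_{\lceil r/2\rceil}\le\sqrt2\sigma_r$. So the vectors $y_j=\Gamma\mathbf u_j/\sigma_j$, $\lceil r/2\rceil\le j\le r$, form a flat family of size at least $r/2$. Also $\sigma_r\ell(y)\le\ell(\Gamma)$. By (A.5), the lemma holds with $B=\sqrt{8K}$. □

The error $A\sigma$ in (A.3) need not be small relative to $\ell$, because a few directions may dominate. The next lemma moves those directions into the center of the ball.

**Lemma 5.** Assume (A.2). For each family $x$ and each $K\ge1$, there is a set $I$ of at most $K$ indices such that, for every $J$ disjoint from $I$,

$$|\mathrm E\,\ell(x^J)-\ell(x)|\le(AB+8)K^{-1/14}\ell(x).$$

*Proof.* Write $\ell=\ell(x)$. Put $r=\lceil K^{1/7}\rceil$ and $\delta=r/K$. Let $P$ be the orthogonal projection onto the span of the $\mathbf u_j$ with $j\le\min(r,m)$, and put $P^\perp=\mathbf I_m-P$. By Lemma 4, $\sigma(\Gamma P^\perp)\le B\ell/\sqrt r$. Let $I=\{i:P_{ii}>\delta\}$, which has at most $r/\delta=K$ elements.

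Let $F$ be diagonal, with $F_{ii}=W_i-1$ for $i\in J$ and $F_{ii}=0$ otherwise. Define

$$V_1=\mathbf I_m+F,\qquad V_2=P+P^\perp V_1P^\perp,\qquad \phi(V)=\ell(\Gamma V^{1/2}).$$

Then $\ell(x^J)=\phi(V_1)$.

*Comparison of $V_2$ with $\mathbf I_m$.* Let $\mathbf g'$ be an independent copy of $\mathbf g$. Then

$$\mathrm E\phi(V_2)=\mathrm E\|\Gamma P\mathbf g'+\Gamma P^\perp V_1^{1/2}\mathbf g\|.$$

Condition on $\mathbf g'$ and on the $g_i$ with $i\notin J$. Apply (A.2) to the columns of $\Gamma P^\perp$ indexed by $J$, with the conditioned terms as $\boldsymbol\mu$. Since $P\mathbf g'+P^\perp\mathbf g$ is standard normal, we obtain

$$|\mathrm E\phi(V_2)-\ell|\le AB\ell/\sqrt r. \tag{A.6}$$

*Comparison of $V_1$ with $V_2$.* We have

$$V_1-V_2=PF+FP-PFP=\sum_{j\le\min(r,m)}(\mathbf u_j\mathbf v_j^\top+\mathbf v_j\mathbf u_j^\top),\qquad \mathbf v_j=(\mathbf I_m-P/2)F\mathbf u_j.$$

In the positive semidefinite order,

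$$\pm(\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top)\preceq\delta^{1/2}\mathbf u\mathbf u^\top+\delta^{-1/2}\mathbf v\mathbf v^\top.$$

The function $\phi$ is nondecreasing and subadditive. Therefore

$$|\phi(V_1)-\phi(V_2)|\le\sum_j\big(\delta^{1/4}\|\Gamma\mathbf u_j\|+\delta^{-1/4}\|\Gamma\mathbf v_j\|\big).$$

Here $\|\Gamma\mathbf u_j\|\le(\pi/2)^{1/2}\ell$. The entries of $F\mathbf u_j$ are independent and symmetric. They are bounded by $\sqrt\delta$, because $u_{ji}^2\le P_{ii}\le\delta$ for $i\in J$. The contraction principle, followed by comparison of signs with normal variables, gives

$$\mathrm E\|\Gamma\mathbf v_j\|\le(\pi\delta/2)^{1/2}\,\ell\{\Gamma(\mathbf I_m-P/2)\}\le(\pi\delta/2)^{1/2}\ell.$$

Hence $\mathrm E|\phi(V_1)-\phi(V_2)|\le3r\delta^{1/4}\ell\le8K^{-1/14}\ell$, where we used $r\le2K^{1/7}$. Adding (A.6) completes the proof. □

We use the following theorem of Kwapień (1972). If

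$$\kappa_1^{-2}\sum_i\|x_i\|^2\le\mathrm E\Big\|\sum_ig_ix_i\Big\|^2\le\kappa_2^2\sum_i\|x_i\|^2$$

for all finite families in a normed space, then its norm is within a factor $\kappa_1\kappa_2$ of an inner product norm. Since $\ell^2\le\mathrm E\|\Gamma\mathbf g\|^2\le\ell^2+\sigma^2\le3\ell^2$, it suffices to bound $\ell(x)$ from both sides when $\sum_i\|x_i\|^2=1$.

**Proof of Theorem 2.** Let $\sum_i\|x_i\|^2=1$ and $K=\{28h(AB+8)\}^{14}$, so that $K\le e^{C\Lambda}$. Run the process from $x^0=x$. At step $t$, freeze also the set given by Lemma 5 for $x^t$ and $K_t$. Then

$$|\mathrm E\,\ell(x^{t+1})-\mathrm E\,\ell(x^t)|\le(AB+8)K_t^{-1/14}\,\mathrm E\,\ell(x^t).$$

By (A.4), these relative errors sum to at most $1/2$. Hence $\ell(x)/2\le\mathrm E\,\ell(x^T)\le2\ell(x)$. Parts (a) and (b) of Lemma 3 give

$$\frac{\sqrt{2/\pi}}{320\sqrt K}\le\mathrm E\,\ell(x^T)\le5\sqrt K.$$

Kwapień's theorem now yields $D\le CK$. □

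**Proof of Corollary 1.** Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Under (c), the bounds on $\ell(x)$ just obtained hold in every finite-dimensional subspace with the same $K$. Kwapień's theorem gives (a). □

**Proof of Theorem 3(a).** Let $\sum_i\|x_i\|^2=1$. For $0\le l\le\log_2p$, let $P_l$ project onto the span of the $\mathbf u_r$ with $2^l\le r<2^{l+1}$. Then $\Gamma=\sum_l\Gamma P_l$. By Lemma 4,

$$\sum_i\|\Gamma P_l\mathbf e_i\|^2\le2^l\sigma_{2^l}^2\le B^2\ell(x)^2.$$

The triangle inequality gives $1\le B(1+\log_2p)\,\ell(x)$.

For the upper bound, Carathéodory's theorem allows us to rescale the vectors so that at most $p^2+1$ are nonzero, while preserving $\Gamma\Gamma^\top$ and $\sum_i\|x_i\|^2$. So we may assume $m\le p^2+1$. Reweight all the vectors $T=\lceil h\log m\rceil$ times, with no freezing. At each step $\mathrm E\,\sigma(x^t)\le\mathrm E S_t^{1/2}\le1$. Also $\mathrm EL_T\le\rho^T\sqrt m\le1$. By (A.3),

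$$\ell(x)\le1+AT\le CAh\log(2p).$$

Kwapień's theorem completes the proof. □

**Proof of Theorem 3(b).** A symmetric norm is monotone in the absolute values of the coordinates. We first find $\chi\le e^{C\Lambda}$ such that all disjointly supported unit vectors $f_1,\dots,f_k$ satisfy

$$\chi^{-1}\sqrt k\le\Big\|\sum_if_i\Big\|\le\chi\sqrt k. \tag{A.7}$$

*Upper bound.* Let $\Theta$ be the maximum of $(\#I)^{-1/2}\|\sum_{i\in I}f_i\|$ over nonempty $I$. Integrating over level sets gives, for any coefficients $c_i$,

$$\Big\|\sum_ic_if_i\Big\|\le\Theta\int_0^\infty\big(\#\{i:|c_i|>s\}\big)^{1/2}ds\le4\Theta\Big(\sum_i|c_i|^{3/2}\Big)^{2/3}. \tag{A.8}$$

To bound $\Theta$, we may discard vectors and assume that the maximum is attained by the whole family. Put $K=(64Ah)^3$. If $k<2K$, then $\Theta\le\sqrt{2K}$.

Otherwise run the process from $x^0=f/\sqrt k$, with no optional freezing. By (A.8), Hölder's inequality and Lemma 3(c),

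$$\sigma(x^t)\le4\Theta\Big\{\sum_i(w_i^t)^3\Big\}^{1/6}\le4\Theta(2/K_t)^{1/3}S_t^{1/6}.$$

Jensen's inequality gives $\ell(x^0)\ge\sqrt{2/\pi}\,\Theta$. Thus (A.3), (A.4) and Lemma 3(a) yield

$$\sqrt{2/\pi}\,\Theta\le5\sqrt K+16AhK^{-1/3}\Theta=5\sqrt K+\Theta/4.$$

In both cases $\Theta\le10\sqrt K$.

*Lower bound.* Let $\Gamma$ have columns $f_1,\dots,f_k$, and put $r=\lfloor k/2\rfloor+1$. Let $P^\perp$ project onto the orthogonal complement of $\mathbf u_1,\dots,\mathbf u_{r-1}$. Its trace is at least $k/2$, so $|P^\perp\mathbf e_i|^2\ge1/2$ for some $i$. The unit vector along $P^\perp\mathbf e_i$ has $i$th coordinate at least $1/\sqrt2$. Hence $\sigma_r\ge1/\sqrt2$, and Lemma 4 gives $\ell(f)\ge\sqrt k/(2B)$.

On the other hand, truncate the $|g_i|$ at a level $s$ and apply the first inequality in (A.8) to the excess. This gives

$$\ell(f)\le s\Big\|\sum_if_i\Big\|+10\sqrt{Kk}\int_s^\infty\Pr(|g_1|>t)^{1/2}dt.$$

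For some $s\le C\sqrt{\log(BK)}$, the last term is at most $\sqrt k/(4B)$. This proves (A.7).

*Conclusion.* Inequality (A.7) is an instance of property (H) of Pisier (1988), which is known to force a symmetric norm to be Hilbertian. We give the short argument.

By continuity and homogeneity, it suffices to treat $\mathbf x$ whose nonzero entries satisfy $x_j^2=k_j/L$, with positive integers $k_j$ summing to $L$. Then $|\mathbf x|=1$. Let $k$ be a common multiple of the $k_j$, and let $\mathbf x'$ be the sum of $k$ disjoint copies of $\mathbf x$. By (A.7), $\|\mathbf x'\|$ is within a factor $\chi$ of $\sqrt k\|\mathbf x\|$.

Now split the $k$ copies of the entry $x_j$ into $k_j$ blocks of length $k/k_j$. By (A.7), each block has norm within a factor $\chi$ of $|x_j|\sqrt{k/k_j}=\sqrt{k/L}$. There are $L$ disjoint blocks in all. By (A.7) and monotonicity, $\|\mathbf x'\|$ is within a factor $\chi^2$ of $\sqrt k$. Therefore $\chi^{-3}\le\|\mathbf x\|\le\chi^3$. □

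**Proof of Corollary 2.** For normal factors the test has size exactly $\alpha$. If its size under Assumption 3 were bounded away from 0 and 1, the norm would be $\eta$-calibrated in every dimension for some $\eta>0$. This contradicts Theorem 3(b). □
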